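\documentclass[12pt,onecolumn,draftclsnofoot,journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,amsthm,cite}

\newtheorem{theo}{Theorem}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EC}{\mathrm{EC}}

\begin{document}

\title{A Sharp Degree Threshold for the Existence of Leafless Elementary Trapping Sets with No Unsatisfied Checks in Regular LDPC Codes of Large Variable Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dehghan and Banihashemi proved that, for $3\le\alpha\le\beta$, it is NP-hard to decide whether an $(\alpha,\beta)$-regular Tanner graph has a leafless elementary trapping set (LETS) of a prescribed size with no unsatisfied check nodes. We ask what happens if the size is not prescribed, and show that the answer changes at a sharp threshold. For every $0<\epsilon<1$ and every sufficiently large variable degree $\alpha$, the problem is NP-complete for each check degree $4\le\beta\le((2-\epsilon)\alpha/\ln\alpha)^{\alpha}$, whereas for $\beta\ge((2+\epsilon)\alpha/\ln\alpha)^{\alpha}$, every $(\alpha,\beta)$-regular Tanner graph has such a set. Thus, the largest degree of a regular $\alpha$-uniform hypergraph with no $2$-regular subhypergraph is $((2+o(1))\alpha/\ln\alpha)^{\alpha}$. For Tanner graphs with no $4$-cycles and large $\alpha$, the change occurs between $\beta=1.1^{\alpha}$ and $\beta=8^{\alpha}$. The same results hold for elementary absorbing sets with no unsatisfied check nodes.
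\end{abstract}

\section{Introduction}

Iterative decoders of low-density parity-check (LDPC) codes fail in the error floor region mainly on substructures of the Tanner graph known as {\em trapping sets}. An $(a,b)$ trapping set has $a$ variable nodes and $b$ unsatisfied check nodes. Much of the literature concentrates on {\em leafless elementary trapping sets (LETSs)} and {\em elementary absorbing sets (EABSs)}, in which no check node has more than two neighbors in the set; see, e.g.,~\cite{HB}. For $b=0$, the two categories coincide. Their members are the supports of the nonzero codewords that meet every parity check in zero or two positions. We call these sets {\em elementary codewords}.

McGregor and Milenkovic~\cite{MM} established hardness of approximation for several categories of trapping sets. Dehghan and Banihashemi~\cite{DB} then proved that, for LETSs and EABSs, minimizing $b$ for a given $a$, and minimizing $a$ for a given $b$, are NP-hard to approximate within any factor. In both cases, the reason is that it is hard to tell whether a feasible set exists at all. Their first result holds for $(\alpha,\beta)$-regular graphs whenever $3\le\alpha\le\beta$, and comes from the hardness of detecting an elementary codeword of size exactly $2n/\beta$, where $n$ is the block length. Their second result, in which the size is free, uses irregular graphs whose degrees grow with the instance, as does $b$. More recently, Jia {\em et al.}~\cite{Jia} showed that the minimum distance problem is NP-complete for $(\alpha,\beta)$-regular graphs for all $\alpha,\beta\ge3$. There, a bound on the size is part of the input, and the codewords need not be elementary.

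This suggests the following question: {\em for which degrees is it hard to tell whether a regular LDPC code has an elementary codeword of any size?} For ordinary codewords, the question is empty, since a nonzero codeword exists as soon as $\beta>\alpha$. For elementary codewords, two effects compete. A larger check degree gives a code of higher rate, but it also makes it more difficult to keep every check node at degree two or less.

An elementary codeword is a $2$-regular subhypergraph of the hypergraph whose vertices are the check nodes and whose edges are the neighborhoods of the variable nodes. The number of edges that forces such a subhypergraph has been studied for fixed $\alpha$ by Mubayi and Verstra\"ete~\cite{MV}, Dellamonica {\em et al.}~\cite{Del}, Kim~\cite{Kim}, and Janzer, Sudakov and Tomon~\cite{JST}. A basic tool in these works is that two matchings with the same union give a $2$-regular subhypergraph. The count of matchings in \cite[Lemma~1]{MV} and \cite[Lemma~2.7]{Kim}, when applied to a regular hypergraph, shows that $\beta\ge(e\alpha)^{\alpha}$ forces an elementary codeword. We know of no earlier work on how the required degree actually depends on $\alpha$.

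In this paper, we show that, as $\alpha\to\infty$, the problem changes from NP-complete to trivial at
\begin{equation}\label{thr}
\beta=\left(\frac{(2+o(1))\,\alpha}{\ln\alpha}\right)^{\alpha}.
\end{equation}
For every $\beta\ge4$ below this threshold, the inapproximability result of~\cite{DB} for the minimum size holds already for $(\alpha,\beta)$-regular graphs and $b=0$. Above it, an elementary codeword always exists, so that result cannot hold for these instances unless P = NP. The threshold is far beyond the degrees used in practice, but we also prove hardness in an explicit range that includes the $(\alpha,2\alpha)$-regular codes for all $\alpha\ge6$. For even $\alpha\ge4$ and any $\beta\ge4$, we show that the problem is either trivial or NP-complete. Finally, we prove that if $4$-cycles are forbidden and $\alpha$ is large, the change occurs between $1.1^{\alpha}$ and $8^{\alpha}$. A similar jump is known for satisfiability with a bounded number of occurrences per variable~\cite{KST,GST}.

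Our proofs build on several known ideas. The construction below the threshold modifies the cyclic intersecting families of Frankl, Ota and Tokushige~\cite{FOT} (see also~\cite{Maj}), and pads them with unconstrained elements, as is done for regular intersecting families in~\cite{IK}. Above the threshold, we use the spread lemma~\cite{ALWZ,Rao} and the spread approximation method of Kupavskii and Zakharov~\cite{KZ}. We apply the latter to the unions of random matchings rather than to single edges, and combine it with a weighted form of Tur\'an's theorem, which supplies the constant $2$ in (\ref{thr}).

Section~\ref{sec2} contains definitions and notation. Section~\ref{sec3} proves hardness below the threshold, and Section~\ref{sec4} proves existence above it. Graphs with no $4$-cycles are treated in Section~\ref{sec5}, and Section~\ref{sec6} concludes the paper.

\section{Preliminaries}
\label{sec2}

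A Tanner graph is a simple bipartite graph $G=(U\cup W,E)$, not necessarily connected, with $n=|U|\ge1$ {\em variable nodes} and $m=|W|$ {\em check nodes}. It is {\em $(\alpha,\beta)$-regular} if all variable nodes have degree $\alpha$ and all check nodes have degree $\beta$. In that case, $n\alpha=m\beta$. For $S\subseteq U$, we write $N(S)$ for the set of neighbors of $S$. For a real function $f$ and a set $X$, we write $f(X)=\sum_{x\in X}f(x)$. A {\em $p$-random} subset of a set contains each element independently with probability $p$.

A nonempty set $S\subseteq U$ is an {\em $(a,b)$ elementary trapping set} if $|S|=a$, every check node has at most two neighbors in $S$, and exactly $b$ check nodes have one. Check nodes with one and two neighbors in $S$ are called {\em unsatisfied} and {\em satisfied}, respectively. The set is a {\em LETS} if each of its nodes has at least two satisfied neighbors, and an {\em EABS} if each has more satisfied than unsatisfied neighbors. An {\em elementary codeword} is a nonempty set $S\subseteq U$ in which every check node has zero or two neighbors. If $\alpha\ge2$, the elementary codewords of size $a$, the $(a,0)$ LETSs and the $(a,0)$ EABSs are the same sets.

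A {\em packing} is a set of variable nodes with pairwise disjoint neighborhoods. The following is the observation from~\cite{MV} mentioned above.

\begin{fact}\label{inj}
If $G$ has no elementary codeword, then distinct packings $M$ have distinct neighborhoods $N(M)$.
\end{fact}

Indeed, if $M\ne M'$ and $N(M)=N(M')$, then every check node has zero or two neighbors in the symmetric difference of $M$ and $M'$.

We consider the following problems, in which $\alpha$ and $\beta$ are fixed.
\begin{itemize}
\item {\em Monotone $1$--IN--$3$ SAT}: Given clauses of three unnegated variables each, is there a truth assignment with exactly one true variable in every clause? This problem is NP-complete~\cite{Sch}.
\item $\EC(\alpha,\beta)$: Does a given $(\alpha,\beta)$-regular Tanner graph have an elementary codeword?
\item $\EC^*(\alpha,\beta)$: The same question for graphs with no $4$-cycles.
\item {\em Min-$a$-LETS} and {\em Min-$a$-EABS}~\cite{DB}: Given $G$ and $b$, find the least $a$ for which $G$ has an $(a,b)$ LETS or EABS, respectively.
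\end{itemize}
As in~\cite{DB}, an approximation algorithm must return a finite value exactly when a feasible set exists. Hence, if $\EC(\alpha,\beta)$ is NP-complete, the last two problems are NP-hard to approximate within any factor for $(\alpha,\beta)$-regular graphs and $b=0$. If, instead, every instance of $\EC(\alpha,\beta)$ has the answer ``yes,'' then the value $n$ approximates the optimum within a factor $n$.

\section{Hardness Below the Threshold}
\label{sec3}

\begin{theo}\label{TH1}
Let $\beta\ge4$. Then $\EC(\alpha,\beta)$ is NP-complete under each of the following conditions:
\begin{itemize}
\item[(i)] $\alpha\ge6$ and $\beta\le\binom{\lfloor3\alpha/2\rfloor-3}{\alpha-2}$;
\item[(ii)] $\beta\le((2-\epsilon)\alpha/\ln\alpha)^{\alpha}$, where $0<\epsilon<1$ and $\alpha$ is sufficiently large in terms of $\epsilon$;
\item[(iii)] $\alpha\ge4$ is even, and some $(\alpha,\beta)$-regular Tanner graph has no elementary codeword.
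\end{itemize}
\end{theo}

\begin{proof}
The problem is clearly in NP. Call a Tanner graph a {\em seed} if it has no elementary codeword, all its check degrees equal $\beta$, all its variable degrees are at most $\alpha$, and some variable degree is less than $\alpha$. We first show that one seed implies NP-hardness, and then construct seeds.

{\bf Step 1.} (Reduction of {\em Monotone $1$--IN--$3$ SAT} to $\EC(\alpha,\beta)$, given a seed)
Let $\Phi$ be a formula. Introduce a $0$--$1$ unknown $z$, and two $0$--$1$ unknowns $x,x'$ for each variable $x$ of $\Phi$. For each variable $x$ and each clause $(x_1\vee x_2\vee x_3)$, require each of the integer sums
\[
x+x+x'+x',\qquad x+x'+z,\qquad x_1+x_2+x_3+z
\]
to be $0$ or $2$. The first two constraints together say that $x+x'=z$. A nonzero solution therefore has $z=1$, and one exists if and only if $\Phi$ is a ``yes'' instance.

For an unknown with $T$ occurrences in these sums, take $T$ copies of the complete graph $K_{\alpha+1}$, indexed by $\mathbb{Z}_T$. From copy $j$, remove two disjoint edges $p_jp'_j$ and $v_jv'_j$. Then add the edges $v'_jv_{j+1}$. The resulting graph is connected. The nodes $p_j,p'_j$, called {\em ports}, are pairwise nonadjacent and have degree $\alpha-1$, and all other nodes have degree $\alpha$. Regard the nodes as variable nodes and subdivide each edge by a check node. For each constraint, create two check nodes $c,c'$. If the $j$th occurrence of an unknown is in this constraint, join its port $p_j$ to $c$ and its port $p'_j$ to $c'$.

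Call the result $G_0$. Its variable degrees are $\alpha$, its check degrees are at most $4$, and it has no $4$-cycles. The check nodes of degree two force an elementary codeword to contain all or none of the nodes of each unknown. Thus, the elementary codewords of $G_0$ correspond to the nonzero solutions of the constraints.

Let $D_0=\sum_w(\beta-\deg w)$, summed over the check nodes of $G_0$, and let $D_1=\sum_u(\alpha-\deg u)$, summed over the variable nodes of the seed. Both are positive. Take $D_1$ copies of $G_0$ and $D_0$ copies of the seed. Join each copy of $G_0$ to each copy of the seed by one edge, from a check node of the former to a variable node of the latter, so that the resulting graph $G$ is $(\alpha,\beta)$-regular. The check nodes of the seeds have no new neighbors. An elementary codeword of $G$ that met a seed would therefore restrict to an elementary codeword of that seed. It follows that $G$ has an elementary codeword if and only if $G_0$ has one. Since the seed is fixed, the reduction takes polynomial time. We record a property for later use.

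\begin{fact}\label{girth}
If the seed has no $4$-cycles and all its variable degrees equal $\alpha-1$, then $G$ has no $4$-cycles.
\end{fact}

Indeed, a cycle that leaves a copy uses at least four new edges, whereas each variable node is on at most one new edge.

{\bf Step 2.} (Equalizing the check degrees)
We describe seeds by the neighborhoods of their variable nodes, and use a standard exchange argument.

\begin{fact}\label{bal}
Let $W$ be partitioned into blocks, and let $F_1,\ldots,F_n$ be distinct subsets of $W$ with $\sum_i|F_i\cap B|=\beta|B|$ for every block $B$. Then there are distinct subsets with the same intersection sizes $|F_i\cap B|$ such that each element of $W$ is in exactly $\beta$ of them.
\end{fact}

Among all choices with these intersection sizes, take one that minimizes the sum of the squared degrees. If some degree is not $\beta$, then some block contains $w,w'$ with $\deg w\ge\deg w'+2$. More sets contain $w$ but not $w'$ than contain $w'$ but not $w$. We can thus replace $w$ by $w'$ in one set without creating a repetition. This decreases the sum, a contradiction.

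{\bf Step 3.} (Construction of seeds)
We distinguish four cases.

{\em Case 1 ($\beta<\alpha$)}: Take all $\beta$-subsets of a set of $\beta+1$ check nodes. Any three have a common element, so an elementary codeword has at most two nodes. It would then consist of two nodes with the same neighborhood, and there is no such pair.

{\em Case 2 (Condition (i), $\beta\ge\alpha$)}: Let $m=\lfloor3\alpha/2\rfloor-2\ge\alpha+1$. Write $m\beta=(\alpha-1)n_1+\alpha n_2$ with integers $n_1$ and $0\le n_2\le\alpha-2$. Then $1\le n_1\le\binom{m}{\alpha-1}$ and $n_2\le\binom m\alpha$. By Fact~\ref{bal}, there are distinct subsets of an $m$-set, $n_1$ of size $\alpha-1$ and $n_2$ of size $\alpha$, that cover each element $\beta$ times. Since $3(\alpha-1)>2m$, any three have a common element, and we conclude as in Case 1.

{\em Case 3 (Condition (ii), $\beta\ge\alpha$)}: Put
\[
k=\alpha-1,\qquad s=2\left\lceil\frac{k}{2\ln k}\right\rceil,\qquad g=\left\lceil\frac{k}{\sqrt{\ln k}}\right\rceil,\qquad r=2g+1,
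\]
and let $q$ be the largest even integer with $q(s+g)/r\le s-1$. Then
\begin{equation}\label{q}
q=(2+o(1))\,k/\ln k,\qquad 1\le s-q(s+g)/r\le3 .
\end{equation}
Partition $qk$ check nodes into blocks $B_i$, $i\in\mathbb{Z}_r$, of size $s$, a block $B'$ of size $q$, and a block $B''$ of size $qk-q-rs=(1-o(1))qk$. There are $q\beta$ variable nodes of degree $k$, each with a {\em type} in $\mathbb{Z}_r$. The number $n_i$ of nodes of type $i$ is chosen to be even, with $|n_i-q\beta/r|\le2$. The neighborhood of a node of type $i$ consists of
\begin{itemize}
\item all of $B_i$,
\item one or three elements of each of $B_{i+1},\ldots,B_{i+g}$,
\item one element of $B'$, and
\item as many elements of $B''$ as are needed to reach degree $k$.
\end{itemize}

We check that Fact~\ref{bal} applies. Let $\ell_i=n_{i-1}+\cdots+n_{i-g}$ and $y_i=(s\beta-sn_i-\ell_i)/2$. The number $y_i$ is an integer. By (\ref{q}) and $2(s+g)\le\beta$, we have $0\le y_i\le2\beta\le\ell_i$ for large $\alpha$. Let exactly $y_i$ of the $\ell_i$ nodes of types $i-1,\ldots,i-g$ have three neighbors in $B_i$. Then each $B_i$, and also $B'$, has average degree $\beta$, and hence so does $B''$.

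Consider a node of type $i$ with $\tau\le3g=o(k)$ neighbors in $B_{i+1}\cup\cdots\cup B_{i+g}$. The number of sets with its prescribed intersection sizes is at least
\[
(s/3)^{\tau}\binom{|B''|}{k-s-1-\tau}=e^{o(k)}(eq)^{k-s-1}=e^{o(k)}q^{k},
\]
where we used Stirling's formula, $q=\Theta(s)$, and $(s+1)\ln(eq)=(1+o(1))k$. By (\ref{q}) and Condition (ii), this exceeds $q\beta$. The neighborhoods can therefore be chosen distinct, and Fact~\ref{bal} makes all check degrees equal to $\beta$.

Suppose that $S$ is an elementary codeword. Counting the edges between $S$ and $B'$ shows that $|S|$ is even.

First, suppose that $S$ has two nodes of the same type $i$. No other node of $S$ is then adjacent to $B_i$, so all other nodes of $S$ have types among $i+1,\ldots,i+g$. There is at least one such node, as neighborhoods are distinct. Let $j$ be the first type in this list that occurs in $S$. Within $S$, only the nodes of types $i$ and $j$ are adjacent to $B_j$, and those of type $i$ cover between one and six of its elements. If type $j$ occurs once, some element of $B_j$ has one neighbor in $S$, since $s>6$. Otherwise, some element has at least three. Both are impossible.

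The types in $S$ are thus distinct. Let $i$ be one of them. Since $s$ is even, counting the edges between $S$ and $B_i$ modulo $2$ shows that an even number of the types $i-1,\ldots,i-g$ occur in $S$. Place $\mathbb{Z}_r$ evenly on a circle. Mark each type in $S$ black and its antipodal point white; these marks are distinct because $r$ is odd. The open half-circle preceding each black mark contains an even number of black marks. If two consecutive marks were black, their numbers would differ by one. Hence, the colors alternate around the circle. An arc from a black mark to its antipode has exactly $|S|-1$ marks in its interior, so $|S|-1$ is even. This is a contradiction, and the graph is a seed.

{\em Case 4 (Condition (iii))}: In the given graph, split one variable node into two nodes of degrees $1$ and $\alpha-1$. These are now the only variable nodes of odd degree. An elementary codeword is incident with an even number of edges, so it contains both or neither. It would then give an elementary codeword of the original graph. The new graph is thus a seed.
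\end{proof}

\section{Existence Above the Threshold}
\label{sec4}

\begin{theo}\label{TH2}
Let $\epsilon>0$, and let $\alpha$ be sufficiently large in terms of $\epsilon$. If $\beta\ge((2+\epsilon)\alpha/\ln\alpha)^{\alpha}$, then every $(\alpha,\beta)$-regular Tanner graph has an elementary codeword.
\end{theo}

\begin{proof}
The plan is as follows. We sample many small packings, and split the neighborhood of each into a fixed kernel and a well spread remainder. The remainders can be made almost disjoint at a small cost in probability. Resolving the conflicts in the kernels then leaves a packing that either is large or covers many kernel nodes. By Fact~\ref{inj}, there are too few such packings for this to be so likely. Steps 1 and 2 provide the tools, and Steps 3--7 carry out the plan.

{\bf Step 1.} (Spread sets are often almost disjoint)
A random subset $P$ of a finite set is {\em $(\kappa,A)$-spread} if $\Pr(T\subseteq P)\le A\kappa^{-|T|}$ for every set $T$. In this step, all parameters other than $\nu$ are fixed, and the limits are uniform over the ground set and the distributions. The first fact is a version of the spread lemma~\cite{ALWZ,Rao}. We include a proof by the minimal fragment argument of Park and Pham~\cite{PP}.

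\begin{fact}\label{spread}
Let $P$ be $(\kappa,A)$-spread with $|P|\le\nu$. Let $Y$ be the union of independent $p$-random sets $Y_1,\ldots,Y_J$, where $p\kappa\ge16$. With probability tending to $1$ as $\nu\to\infty$, some set in the support of $P$ has at most $2^{-J}\nu$ elements outside $Y$.
\end{fact}

Take $P$ independent of $Y_1$. Let $T$ be a smallest set of the form $P'\setminus Y_1$, where $P'\subseteq P\cup Y_1$ is in the support. Then $T\subseteq P$, and $Z=Y_1\cup T$ contains a member of the support. For every set $Z$ that contains such a member, fix one, $P_Z$, in advance. Since $P_Z\setminus Y_1\subseteq T$, minimality gives $T\subseteq P_Z$. Therefore,
\[
\Pr(|T|>\nu/2)\le\sum_Z\ \sum_{\substack{T'\subseteq P_Z\\|T'|>\nu/2}}\Pr(Y_1=Z\setminus T')\,A\kappa^{-|T'|}\le A2^{\nu}(p\kappa)^{-\nu/2}\le A2^{-\nu},
\]
where we used $\Pr(Y_1=Z\setminus T')\le p^{-|T'|}\Pr(Y_1=Z)$. Except with probability $2A2^{-\nu}$, the set $Y_1$ thus satisfies $\Pr(|T|\le\nu/2\mid Y_1)\ge1/2$. Given such a $Y_1$ and the event $|T|\le\nu/2$, the set $T$ is $(\kappa,2A)$-spread. Repeating the argument with $T$ and $Y_2$, and so on, proves the fact.

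\begin{fact}\label{disj}
Let $R,J$ be positive integers, $\gamma=2^{-J}$, $0<\eta<1/2$, and $\kappa\ge16RJ/\eta$. Let $P_1,\ldots,P_R$ be independent $(\kappa,A)$-spread sets, where $P_i$ has a constant size $\nu_i\le\nu$. For large $\nu$, the probability that at most $R\gamma\nu$ elements lie in more than one $P_i$ is at least $\exp(-R\nu(3\eta+\gamma\ln(eR/\gamma)))$.
\end{fact}

We begin with a planting argument, as in~\cite{MNSZ}. Let $p=(1-\eta)/R$, let $Y$ be an independent $p$-random set, and put $f_i(Z)=\Pr(P_i\subseteq Z)$. We have
\[
\Pr(Y\cup P_i=Z)=\Pr(Y=Z)\,p^{-\nu_i}f_i(Z).
\]
Hence, $f_i(Y\cup P_i)<p^{\nu_i}/\nu$ has probability at most $1/\nu$. So, with probability at least $1-2/\nu$ over $Y$, the sets $P$ with $f_i(Y\cup P)\ge p^{\nu_i}/\nu$ carry at least half of the distribution of $P_i$. Restricted to them, the distribution is $(\kappa,2A)$-spread. Let $Y'$ be a union of $J$ further independent $\eta/(RJ)$-random sets. By Fact~\ref{spread}, with probability tending to $1$, one of these sets $P$ has $|P\setminus Y'|\le\gamma\nu$. Every subset of $Y\cup P$ then has at most $\gamma\nu$ elements outside $X=Y\cup Y'$, so
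\begin{equation}\label{good}
\Pr\nolimits_{P_i}(|P_i\setminus X|\le\gamma\nu)\ge p^{\nu_i}/\nu .
\end{equation}
This property is increasing in $X$, and $p+\eta/R=1/R$. It therefore holds with probability tending to $1$ for a $(1/R)$-random set $X$.

Now partition the ground set uniformly at random into $X_1,\ldots,X_R$, independently of the $P_i$. Let $\mathcal{A}$ be the event that $|P_i\setminus X_i|\le\gamma\nu$ for all $i$. By (\ref{good}) and a union bound over $i$, we have $\Pr(\mathcal{A})\ge\frac12\prod_i(p^{\nu_i}/\nu)$. Given $P_1,\ldots,P_R$, the event $\mathcal{A}$ is impossible if more than $R\gamma\nu$ elements lie in more than one $P_i$. In any case, summing over the possible sets $P_i\setminus X_i$ bounds its conditional probability by $\prod_iR^{-\nu_i}(eR/\gamma)^{\gamma\nu}$. The probability in Fact~\ref{disj} is thus at least $\frac12\nu^{-R}(1-\eta)^{R\nu}(eR/\gamma)^{-R\gamma\nu}$, which proves the fact.

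{\bf Step 2.} (A weighted Tur\'an bound)

\begin{fact}\label{turan}
A graph with node set $V$ and positive node weights $\omega$ has an independent set $I$ with
\[
\omega(I)\ge|V|^2\Big/\bigg(\sum_{v\in V}\frac1{\omega(v)}+\sum_{\text{edges }uv}\frac{2}{\max\{\omega(u),\omega(v)\}}\bigg).
\]
\end{fact}

Following the method of Motzkin and Straus~\cite{MS}, let $Q$ be the minimum of
\[
\sum_v\frac{\xi_v^2}{\omega(v)}+\sum_{\text{edges }uv}\frac{2\xi_u\xi_v}{\max\{\omega(u),\omega(v)\}}
\]
over probability vectors $\xi$. At a minimizer, the partial derivative equals $2Q$ at each node $v$ of the support. Hence, $\xi_v+\sum_u\xi_u\le Q\omega(v)$ for these $v$, where the sum is over the neighbors $u$ of $v$ with $\omega(u)\le\omega(v)$. Choose $I$ greedily from the support in order of decreasing weight. Each other node of the support has a neighbor in $I$ of at least the same weight. Summing over $v\in I$ thus gives $1\le Q\omega(I)$. Bounding $Q$ by the value at the uniform vector proves the fact.

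{\bf Step 3.} (A random packing)
Suppose that $G$ is a counterexample to the theorem. Put
\[
L=\ln\alpha,\quad h=\lceil\ln L\rceil,\quad R=h^3\lceil L\rceil,\quad\kappa=e^{\sqrt L},\quad s=\frac{\alpha}{hL},\quad t=\frac{m}{\alpha^2h},\quad\nu=\alpha t,
\]
and let $x=\beta^{-1/\alpha}\le L/((2+\epsilon)\alpha)$. By taking disjoint copies of $G$, we may assume that $t$ is an integer and is as large as we wish in terms of $\alpha$. From here on, asymptotic notation refers to $\alpha\to\infty$, and is uniform in $\beta$, $G$ and all the choices made.

Choose $t$ variable nodes one at a time, each uniformly among those that share no check node with the previous ones. Let $\mu$ be the distribution of the resulting packing $M$. At most $\nu\beta=n/h$ nodes are excluded at any time. So, given the past, each node is chosen next with probability at most $1/((1-1/h)n)$. It follows that
\begin{equation}\label{marg}
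\Pr(w\in N(M))\le(1+o(1))\,\nu/m\qquad\text{for all }w\in W.
\end{equation}
It also follows that, for independent $M_1,\ldots,M_R$ with distribution $\mu$ and any packing $S$,
\begin{equation}\label{sub}
\Pr(S\subseteq M_1\cup\cdots\cup M_R)\le(2Rt/n)^{|S|}\le\beta^{-|S|}=x^{|N(S)|}.
\end{equation}
In particular, $\mu$ gives each packing probability at most $x^{\nu}$.

{\bf Step 4.} (Decomposition into cells)
For a family $\mathcal{G}$ of packings of size $t$ and $K\subseteq W$, let $\mathcal{G}[K]=\{M\in\mathcal{G}:K\subseteq N(M)\}$. Given a family with $\mu(\mathcal{G})\ge1/h$, we extract a subfamily, called a {\em cell}, in two stages.

First, choose $K$ to maximize $\kappa^{2|K|}\mu(\mathcal{G}[K])$. By Fact~\ref{inj}, the family $\mathcal{G}[K]$ has at most $\binom{m}{\nu-|K|}\le(m/\nu)^{\nu-|K|}e^{\nu}$ members. Since $m/\nu=\alpha h$ and $x\alpha\le L$, we obtain
\[
1/h\le\kappa^{2|K|}\mu(\mathcal{G}[K])\le(ehL)^{\nu}(\kappa^2/\alpha)^{|K|}.
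\]
Taking logarithms gives
\begin{equation}\label{K}
|K|\le2h\nu/L .
\end{equation}

For $M\in\mathcal{G}[K]$ and $u\in M$, let the {\em weight} $\omega(u)$ be the smallest integer multiple of $s$ that is greater than $|N(u)\cap K|$. Label each $w\in K$ with the weight of its neighbor in $M$. There are at most $hL+1\le L^2$ possible labels. Some subfamily $\mathcal{G}'\subseteq\mathcal{G}[K]$ with $\mu(\mathcal{G}')\ge L^{-2|K|}\mu(\mathcal{G}[K])$ therefore has the same labeling for all its members.

Second, choose $K'\supseteq K$ to maximize $\kappa^{|K'|}\mu(\mathcal{G}'[K'])$. The cell is $\mathcal{C}=\mathcal{G}'[K']$, and $K'$ is its {\em kernel}. By maximality, if $M$ has distribution $\mu$ conditioned on $\mathcal{C}$, then $N(M)\setminus K'$ is $(\kappa,1)$-spread. The two maximal choices also give
\[
\max\{1/h,\ \kappa^{2|K'|}\mu(\mathcal{C})\}\le\kappa^{2|K|}\mu(\mathcal{G}[K])\le L^{2|K|}\kappa^{|K|+|K'|}\mu(\mathcal{C}).
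\]
Thus, $\kappa^{|K'\setminus K|}\le L^{2|K|}$ and $\mu(\mathcal{C})\ge\kappa^{-3|K'|}/h$. With (\ref{K}), these imply
\begin{equation}\label{cell}
|K'\setminus K|\le4h^2\nu/L^{3/2}=o(st),\qquad\mu(\mathcal{C})\ge\exp(-10h\nu/\sqrt L).
\end{equation}
Define $\varphi(w)$ to be the reciprocal of the label of $w$ for $w\in K$, to be $1/s$ for $w\in K'\setminus K$, and to be $0$ elsewhere. This function depends only on the cell. For $u\in M\in\mathcal{C}$, we have $\varphi(N(u)\cap K)\le1$ and $\omega(u)\ge s$. Consequently,
\begin{equation}\label{phi}
\varphi(W)\le(1+o(1))t,\qquad\varphi(w)\ge1/\omega(u)\quad\text{for all }w\in N(u)\cap K'.
\end{equation}

Start with the family of all packings of size $t$, and remove cells until the remaining probability is less than $1/h$. We obtain disjoint cells of total probability at least $1-1/h$.

{\bf Step 5.} (Choice of $R$ cells)
Choose cells $\mathcal{C}_1,\ldots,\mathcal{C}_R$ independently, with probabilities proportional to $\mu(\mathcal{C})$, and write $K_i,K'_i,\varphi_i$ for their data. Draw each $M_i$ from $\mu$ conditioned on $\mathcal{C}_i$, independently, and let
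\[
\Theta_j=\sum_{i\ne j}\varphi_i(N(M_j)).
\]
The packing $M_j$ is independent of the other cells. Its distribution is $\mu$ conditioned on an event of probability at least $1-1/h$, so it still satisfies (\ref{marg}). By (\ref{phi}), we have $\sum_j\E\Theta_j\le(1+o(1))R^2t\nu/m$. Fix cells $\mathcal{C}_1,\ldots,\mathcal{C}_R$ for which the conditional expectations $\theta_j$ of the $\Theta_j$ satisfy the same bound.

Now $\Theta_j$ is a function of $M_j$ alone. Let $\mathcal{C}'_j$ consist of the members of $\mathcal{C}_j$ with $\Theta_j\le(1+1/h)\theta_j$. By Markov's inequality, $\mu(\mathcal{C}'_j)\ge\mu(\mathcal{C}_j)/(h+1)$. Conditioned on $M_j\in\mathcal{C}'_j$, the set $P_j=N(M_j)\setminus K'_j$ is thus $(\kappa,h+1)$-spread and has constant size.

From now on, let $M_1,\ldots,M_R$ be independent with the unconditioned distribution $\mu$. Let $\mathcal{E}$ be the event that $M_j\in\mathcal{C}'_j$ for all $j$ and that at most $R\nu/\alpha^2$ check nodes lie in more than one $P_j$. Apply Fact~\ref{disj} with $\eta=1/L$ and $J=\lceil2\log_2\alpha\rceil$. This is allowed, since $16RJ/\eta$ is bounded by a polynomial in $L$. Together with (\ref{cell}) and $R\nu=O(h^2Lm/\alpha)$, it gives
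\begin{equation}\label{low}
\Pr(\mathcal{E})\ge\left(\frac{e^{-10h\nu/\sqrt L}}{h+1}\right)^{R}e^{-4R\nu/L}=\exp(-o(Lm/\alpha)).
\end{equation}

{\bf Step 6.} (Merging the packings)
Assume that $\mathcal{E}$ occurs. Form a graph on the $Rt$ pairs $(i,u)$ with $u\in M_i$, and give $(i,u)$ the weight of $u$ in $M_i\in\mathcal{C}_i$. For $i\ne j$, join $(i,u)$ and $(j,v)$ if $N(u)\cap N(v)$ meets $K'_i\cup K'_j$.

Each edge has a witness $(i,j,w)$ with $w\in K'_i\cap N(M_j)$, after exchanging its ends if necessary, and the witness determines the edge. By (\ref{phi}), the reciprocal of the larger weight on the edge is at most $\varphi_i(w)$. The denominator in Fact~\ref{turan} is therefore at most
\[
\frac{Rt}{s}+2\sum_j\Theta_j\le(2+o(1))\frac{R^2t\nu}{m},
\]
where we used $sR\nu/m\ge h$. So there is an independent set $I$ with $\omega(I)\ge(1/2-o(1))m/\alpha$.

If two members of $I$ share a check node, that node lies in more than one $P_j$. Delete all members of $I$ that are adjacent to such check nodes. This removes at most $R^2\nu/\alpha^2$ members, each of weight at most $2\alpha$, for a total weight of $o(m/\alpha)$. The remaining members form a packing $S\subseteq M_1\cup\cdots\cup M_R$. Let $K^*=K_1\cup\cdots\cup K_R$. Since the weight of $(i,u)$ is at most $|N(u)\cap K_i|+s$, we have
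\begin{equation}\label{heavy}
|N(S)\cap K^*|+\frac s\alpha|N(S)|\ge\Lambda,\qquad\text{where }\Lambda=\Big(\frac12-o(1)\Big)\frac m\alpha .
\end{equation}
Neither $\Lambda$ nor $K^*$ is random, and $|K^*|=O(h^3m/\alpha)=o(Lm/\alpha)$ by (\ref{K}).

{\bf Step 7.} (Counting the merged packings)
By (\ref{sub}), $\Pr(\mathcal{E})$ is at most the sum of $x^{|N(S)|}$ over all packings $S$ that satisfy (\ref{heavy}). By Fact~\ref{inj}, each subset of $W$ occurs at most once as $N(S)$. Let $z=\alpha/L$, so that $xz\le1/2$ and $z^{s/\alpha}\le e^{1/h}\le2$. Then
\begin{align*}
\Pr(\mathcal{E})&\le\sum_{X\subseteq W}x^{|X|}z^{|X\cap K^*|+s|X|/\alpha-\Lambda}\le z^{-\Lambda}\,2^{|K^*|}\,(1+xe^{1/h})^{m}\\
&\le\exp\left(\Big(-\frac12+\frac1{2+\epsilon}+o(1)\Big)\frac{Lm}{\alpha}\right).
\end{align*}
For large $\alpha$, this contradicts (\ref{low}).
\end{proof}

Applied to a ``no'' instance, the reduction of Theorem~\ref{TH1} produces an $(\alpha,\beta)$-regular graph with no elementary codeword. Theorems~\ref{TH1} and~\ref{TH2} thus show that (\ref{thr}) is also the largest degree of a regular $\alpha$-uniform hypergraph with no $2$-regular subhypergraph.

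\section{Tanner Graphs with No $4$-Cycles}
\label{sec5}

\begin{theo}\label{TH3}
For all sufficiently large $\alpha$ and $4\le\beta\le1.1^{\alpha}$, $\EC^*(\alpha,\beta)$ is NP-complete.
\end{theo}

\begin{proof}
Let $k=\alpha-1$. By Fact~\ref{girth}, it suffices to find a $(k,\beta)$-regular seed with no $4$-cycles. We use a first moment computation in the configuration model. Take $n$ variable nodes with $k$ sockets each and $m=kn/\beta$ check nodes with $\beta$ sockets each, and match the sockets uniformly at random. As $n\to\infty$, the numbers of cycles of lengths $2$ and $4$ converge to independent Poisson variables (see~\cite{Bol,DBc}). The probability of having neither thus tends to a positive constant. We show that the expected number of elementary codewords, with edges counted with multiplicity, tends to zero.

An elementary codeword of size $a$ requires $ka=2i$ for an integer $i\le m$. Let $y=i/m$. There are $\binom na\le(e\beta/(2y))^a$ sets of size $a$, and each is an elementary codeword with probability
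\[
\pi=\binom mi\binom\beta2^{i}\Big/\binom{m\beta}{2i}\le(2ey)^{i}.
\]
If $y\le1/(4e)$, the expected number is at most $(e^2\beta(2ey)^{k/2-1})^a$. This is at most $2^{-a}$, and tends to zero for each fixed $a$. The sum over these sizes therefore tends to zero.

Let $y>1/(4e)$. Select the check sockets independently with probability $2y/\beta$. Then $\pi$ is the conditional probability that every check node has zero or two selected sockets, given that $2i$ are selected in total. Since $2i$ is the most likely total, it has probability at least $1/(m\beta+1)$. A check node has exactly one selected socket with probability at least $2y(1-2/\beta)^{\beta-1}\ge y/4$. Hence, $\pi\le(m\beta+1)e^{-ka/8}$. As $e^{1/8}>1.1$, the expected number is at most
\[
(m\beta+1)(2e^2\beta e^{-k/8})^a\le(m\beta+1)2^{-a}.
\]
Here $a\ge n/(2e\beta)$, so the sum over these sizes also tends to zero.
\end{proof}

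\begin{theo}\label{TH4}
For all sufficiently large $\alpha$ and $\beta\ge8^{\alpha}$, every $(\alpha,\beta)$-regular Tanner graph with no $4$-cycles has an elementary codeword.
\end{theo}

\begin{proof}
Suppose that $G$ is a counterexample. By taking disjoint copies, we may assume that $m$ is large. We construct a random packing $M$ by R\"odl's nibble~\cite{Rod}, keeping track of the dependence on $\alpha$. Put
\[
\sigma=1-\alpha^{-2},\qquad J=\alpha^2,\qquad\Delta_i=\beta\sigma^{i(\alpha-1)},\qquad p_i=1/(\alpha^2\Delta_i).
\]
Since $8/e>2.9$, we have $\Delta_J\ge2.9^{\alpha}$.

Let $U_0=U$. In round $i=0,\ldots,J-1$, we have a set $U_i\subseteq U$ in which every check node has at most $\Delta_i$ neighbors. Activate each node of $U_i$ independently with probability $p_i$. Add to $M$ the active nodes that share no check node with another active node. Mark all check nodes with an active neighbor. Mark further check nodes by independent coins, so that each check node stays unmarked in this round with probability exactly $\sigma$. Delete the nodes of $U_i$ with a marked neighbor. Finally, at each check node, delete any remaining neighbors in excess of $\lfloor\Delta_{i+1}\rfloor$. This gives $U_{i+1}$.

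Condition on $U_i$. By Harris' inequality, a node of $U_i$ has no marked neighbor with probability at least $\sigma^{\alpha}$. For a check node $w$, let $X_w$ count the neighbors $u\in U_i$ of $w$ for which no element of $N(u)\setminus\{w\}$ is marked by its coin or by an active node other than $u$. This bounds the degree of $w$ before the final deletion. As there are no $4$-cycles, the $\alpha-1$ conditions on a given $u$ are independent, and so
\[
\E X_w\le\Delta_i\big(\sigma/(1-p_i)\big)^{\alpha-1}\le\Delta_{i+1}+1 .
\]
For two distinct neighbors $u,u'$ of $w$, at most $\alpha^2$ variable nodes are adjacent to both $N(u)\setminus\{w\}$ and $N(u')\setminus\{w\}$. The events for $u$ and $u'$ both require these nodes to be inactive, and otherwise depend on disjoint random choices. Their covariance is thus at most $\alpha^2p_i=1/\Delta_i$, and $\mathrm{Var}(X_w)\le2\Delta_i$. The expected number of final deletions at $w$ is then at most $2+\sqrt{2\Delta_i}\le2\sqrt{\Delta_i}$. It follows that
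\[
\E|U_{i+1}|\ge\sigma^{\alpha}\,\E|U_i|-2m\sqrt{\Delta_i}.
\]
Since $n\sigma^{i\alpha}=m\Delta_i\sigma^i/\alpha$, the ratio $\E|U_i|/(n\sigma^{i\alpha})$ decreases by at most $O(\alpha/\sqrt{\Delta_J})$ in each round. It is therefore at least $1-o(1)$ throughout. An active node enters $M$ with probability at least $1-\alpha\Delta_ip_i=1-1/\alpha$. Hence,
\[
\E|N(M)|\ge(1-o(1))\sum_{i<J}m\Delta_i\sigma^ip_i=(1-e^{-1}-o(1))m .
\]
In particular, $|N(M)|\ge0.63m$ with probability at least $0.001$.

On the other hand, $M$ equals a given packing $S$ with probability at most $(\sum_ip_i)^{|S|}\le\Delta_J^{-|S|}\le2.9^{-|N(S)|}$. By Fact~\ref{inj},
\[
\Pr(|N(M)|\ge0.63m)\le\sum_{X\subseteq W}2.9^{-|X|}\,5^{|X|-0.63m}=\left(\frac{1+5/2.9}{5^{0.63}}\right)^{m}\le0.99^m,
\]
which is a contradiction for large $m$.
\end{proof}

\section{Conclusion}
\label{sec6}

We studied the existence of LETSs and EABSs with no unsatisfied check nodes, and of unrestricted size, in regular LDPC codes. With the size prescribed, the problem is NP-complete for all $3\le\alpha\le\beta$~\cite{DB}. With the size free and $\alpha$ large, we showed that it is NP-complete from $\beta=4$ up to $((2-o(1))\alpha/\ln\alpha)^{\alpha}$, and trivial from $((2+o(1))\alpha/\ln\alpha)^{\alpha}$ onward. Forbidding $4$-cycles lowers the transition to $2^{\Theta(\alpha)}$.

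Several questions remain. We have not determined the base of the exponential for graphs with no $4$-cycles, or the exact transition for small variable degrees such as $\alpha=3$. Also, the proofs of Theorems~\ref{TH2} and~\ref{TH4} rest on the pigeonhole principle, and we do not know whether the elementary codewords they guarantee can be found in polynomial time.

\end{document}
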